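\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\aggr}{\mathsf{aggr}}
\newcommand{\summ}{\mathsf{sum}}
\newcommand{\maxx}{\mathsf{max}}
\newcommand{\mean}{\mathsf{mean}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\frQ}{\mathfrak{Q}}
\newcommand{\frB}{\mathfrak{B}}
\newcommand{\xor}{\mathbin{\triangle}}
\newcommand{\hu}{\overline{h}}
\newcommand{\hl}{\underline{h}}

\begin{document}
\title{Hardness of Graph Neural Network Robustness Via Walk Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of GNN Robustness Via Walk Detection}
\institute{}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can be attacked by editing a few edges of their
input. The \emph{adversarial robustness problem} asks whether a prediction
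survives all edits within a given budget. Lu, Tan, and Benedikt proved this
problem coNP-complete by three reductions from subset sum, one each for sum,
mean, and max aggregation. For max, their network grows with the instance.
We show that one short reduction from vertex cover replaces all three. Its
network aggregates a scalar four times and compares the result with a
constant. The proof also gives more: the network is fixed even for max, and
hardness persists when the features are written in unary.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify a vertex by repeatedly aggregating the
features of its neighbors. An adversary who inserts or deletes a few edges may
therefore change a prediction~\cite{ZAG18}, and \emph{robustness verification}
aims to rule this out. Exact verifiers use mixed integer
programming~\cite{HZCM24,LLK25} or, in the work of Lu, Tan, and
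Benedikt~\cite{LTB25}, a search guided by an incomplete polynomial time oracle.

The worst-case cost of these methods is explained by the principal theoretical
result of~\cite{LTB25}, stated without a number in its Appendix~D.1: robustness
is coNP-complete, for a fixed GNN under sum or mean aggregation, and for a GNN
given in the input under max aggregation. The proof encodes subset sum. For sum,
it tests equality with the target by building an absolute value from two ReLUs.
For mean, it rescales the instance and repeats the analysis. For max, which
cannot add up neighbors, it uses another network with one coordinate per number.

Here we use only a property that the three aggregation functions share: an
aggregate of non-negative numbers is positive exactly when one of them is.
Aggregating four times therefore detects whether a walk of length four ends at a
vertex, and destroying all such walks encodes vertex cover. One graph and one
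choice of weights serve for all three functions. There is no equality test and
no negative weight, and the ReLUs play no role. The only result we import is the
NP-hardness of vertex cover. We obtain the full theorem, with a fixed GNN for
max as well.

Section~\ref{sec:prelim} fixes notation and states the theorem, and
Section~\ref{sec:hard} gives the reduction. Section~\ref{sec:oracle}, which the
reduction does not use, gives a short derivation of the other main guarantee
of~\cite{LTB25}, the exactness of its search procedure. We compare with earlier
reductions in Section~\ref{sec:related} and close in Section~\ref{sec:conc}.
The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{LTB25}. All numbers in an input are rational, and
$\xor$ denotes symmetric difference.

\begin{definition}[Featured graphs]
A \emph{graph} $\cG=\langle V,E,X\rangle$ has a finite vertex set $V$, directed
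edges $E\subseteq V\times V$, and input features $X\colon V\to\mathbb{R}^m$.
The \emph{neighbors} of $v$ form the set $N(v):=\{u\mid (u,v)\in E\}$.
A \emph{walk of length $\ell$ ending at $v$} is a sequence of vertices
$v_0,\ldots,v_\ell=v$ with $(v_{i-1},v_i)\in E$ for $1\le i\le\ell$.
\end{definition}

\subsubsection{Graph Neural Networks}
Aggregations, comparisons, and $\relu(x)=\max(x,0)$ act entrywise on vectors.
As usual, the empty multiset aggregates to $0$.

\begin{definition}[GNN and its computation]
An $L$-layer \emph{GNN} is given by $\aggr\in\{\summ,\maxx,\mean\}$ and, for
$1\le\ell\le L$, matrices $C^{(\ell)},A^{(\ell)}$ and a vector $b^{(\ell)}$ of
matching dimensions. On a graph it computes $h^{(0)}(v):=X(v)$ and
\[
h^{(\ell)}(v):=\relu\Bigl(C^{(\ell)}h^{(\ell-1)}(v)
 +A^{(\ell)}\aggr\mset{h^{(\ell-1)}(u)\mid u\in N(v)}+b^{(\ell)}\Bigr).
\]
It \emph{predicts class $c$} at $v$ if $h^{(L)}(v)[c]\ge h^{(L)}(v)[c']$ for all
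$c'$.
\end{definition}

No ties will occur in the reduction, so it works for any tie-breaking rule.

\subsubsection{Adversarial Robustness of GNNs}
The adversary flips pairs of vertices between edge and non-edge, and cannot
alter features.

\begin{definition}[Robustness problem]
Given $\cG=\langle V,E,X\rangle$, \emph{fragile} pairs $F\subseteq V\times V$,
a global budget $\Delta$, and a local budget $\delta$, let
$\frQ(\cG,F,\Delta,\delta)$ consist of the graphs $\langle V,E\xor S,X\rangle$
where $S\subseteq F$, $|S|\le\Delta$, and at most $\delta$ pairs of $S$ enter
any one vertex. The \emph{robustness problem} for a GNN takes these data, a
vertex $t$, and a class $c$. It asks whether the GNN predicts $c$ at $t$ in
every graph of $\frQ(\cG,F,\Delta,\delta)$.
\end{definition}

We write $\delta=\infty$ when there is no local budget. Instances with $F=E$ are
\emph{deletion-only}. We can now state the main result.

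\begin{theorem}\label{thm:main}
For each $\aggr\in\{\summ,\maxx,\mean\}$ there is a fixed GNN using $\aggr$
whose robustness problem is coNP-complete, with or without a local budget.
Hardness holds already for deletion-only instances with features written in
unary. The problem is also coNP-complete when the GNN is part of the input.
\end{theorem}

\section{Hardness of robustness via walk detection}\label{sec:hard}

A \emph{vertex cover} of an undirected graph $K$ is a set of vertices meeting
every edge. Given $K$ and an integer $k$, it is NP-complete to decide whether
$K$ has a vertex cover of size at most $k$~\cite{Karp72}. We reduce this problem
to non-robustness.

\subsubsection{The network}
We use the same weights for every aggregation function.

\begin{definition}[Walk detector]
The GNN $\cW$ has four layers and scalar inputs. Every $C^{(\ell)}$ is zero.
For $\ell\le3$ we set $A^{(\ell)}=1$ and $b^{(\ell)}=0$. In the last layer,
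$A^{(4)}=(1,0)^{\top}$ and $b^{(4)}=(0,\frac12)^{\top}$.
\end{definition}

Thus $\cW$ aggregates four times and compares the result with $\frac12$.
Intuitively, a positive value travels along every walk, and on $n$ vertices it
shrinks by a factor of at most $n$ per step.

\begin{lemma}\label{lem:walk}
Let $\cG$ have $n$ vertices, each with input feature $n^4$. If a walk of length
$4$ ends at $v$, then $\cW$ predicts only class $1$ at $v$. Otherwise it
predicts only class $2$.
\end{lemma}

\subsubsection{The graph}
We turn each vertex of $K$ into an edge and add a target.

\begin{definition}[The graph $\cG_K$]
The graph $\cG_K=\langle V,E,X\rangle$ has a vertex $t$ and two vertices $x,x'$
for every vertex $x$ of $K$. Its edges are $(x,x')$ and $(x',t)$ for every $x$,
and $(x',y)$ whenever $x$ and $y$ are adjacent in $K$. Every input feature is
$|V|^4$.
\end{definition}

Following edges backwards from $t$, we see that the walks of length $4$ ending
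at $t$ are exactly
\begin{equation}\label{eq:walk}
x\to x'\to y\to y'\to t,\qquad\text{for $x$ and $y$ adjacent in $K$.}
\end{equation}
Intuitively, breaking this walk amounts to choosing $x$ or $y$ for a cover.

\begin{lemma}\label{lem:cover}
Let $F\supseteq E$ and $1\le\delta\le\infty$. Then $K$ has a vertex cover of
size at most $k$ if and only if some graph in $\frQ(\cG_K,F,k,\delta)$ has no
walk of length $4$ ending at $t$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Perturbations preserve vertices and features, so Lemma~\ref{lem:walk} applies to
every graph in $\frQ(\cG_K,E,k,\delta)$. By Lemma~\ref{lem:cover}, for any
$1\le\delta\le\infty$, the GNN $\cW$ fails to be robust at $t$ with class $1$
exactly when $K$ has a vertex cover of size at most $k$. The instance can be
written in polynomial time, even in unary. This proves all the hardness claims.

For membership, non-robustness is certified by a perturbed graph, on which we
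evaluate the GNN. This takes polynomial time even if the GNN is in the input,
because the numbers stay short. Indeed, let $n=|V|$, let $D$ bound the
dimensions, and let all input features, weights, and biases have common
denominator $q$ and absolute value at most $M$, where $M\ge1$. Then the entries
at layer $\ell$ have common denominator $q(q\,n!)^{\ell}$ and absolute value at
most $M(3nDM)^{\ell}$. \qed
\end{proof}

Note that Lemma~\ref{lem:cover} allows any $F\supseteq E$. So the same proof
covers the other update model of~\cite{LTB25}, in which every pair of distinct
vertices is fragile.

\section{Exactness of search with a partial oracle}\label{sec:oracle}

We now turn to the verification procedure of~\cite[Section~3]{LTB25}, taking
$\delta=\infty$ as is done there. The algorithm and the layerwise induction are
due to its authors. We shorten the justification in two ways. Recording the
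current graph removes the need for refinement, grounding, relaxation, and
distance. Monotonicity removes the case analysis from the soundness of the
bounds. We fix $V$ and $X$ and identify a graph with its edge set.

\begin{definition}[Partial oracle]
For $E,U\subseteq V\times V$ and $d\in\mathbb{N}$, let
\[
\frB(E,U,d):=\{E\xor S\mid S\subseteq U,\ |S|\le d\}.
\]
A \emph{partial oracle} for a property of graphs receives $(E,U,d)$. It either
says correctly whether some member of $\frB(E,U,d)$ has the property, or answers
``unknown''. The latter is allowed only if $U\ne\emptyset$ and $d>0$.
\end{definition}

In the terms of~\cite{LTB25}, $U$ is the set of unknown edges, $E$ is the
grounding, and the question is $d$-radius satisfaction. Splitting on whether $S$
contains a given $e\in U$ yields, for $d>0$,
\begin{equation}\label{eq:split}
\frB(E,U,d)=\frB(E,U\setminus\{e\},d)\ \cup\
            \frB(E\xor\{e\},U\setminus\{e\},d-1).
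\end{equation}
The \emph{search} returns the oracle's answer if it is definite. Otherwise it
picks any $e\in U$, recurses on the two triples on the right
of~\eqref{eq:split}, and returns the disjunction. By induction on $|U|$, it is
correct for every partial oracle and makes at most $2^{|U|+1}-1$ calls.

\subsubsection{Bound propagator}
Put $\hl^{(0)}=\hu^{(0)}:=X$. For a layer $\ell\ge1$ and a vertex $v$, call $u$
\emph{optional} if $(u,v)\in U$. Let $T$ range over the sets that differ from
$N(v)$ only in optional vertices, and define, entrywise,
\[
\overline{s}:=\max_T\,\aggr\mset{\hu^{(\ell-1)}(u)\mid u\in T},\qquad
\underline{s}:=\min_T\,\aggr\mset{\hl^{(\ell-1)}(u)\mid u\in T}.
\]
Let $C^+:=\max(C^{(\ell)},0)$ and $C^-:=\min(C^{(\ell)},0)$, and define $A^\pm$
likewise. Set
\begin{equation}\label{eq:bound}
\hu^{(\ell)}(v):=\relu\bigl(C^+\hu^{(\ell-1)}(v)+C^-\hl^{(\ell-1)}(v)
 +A^+\overline{s}+A^-\underline{s}+b^{(\ell)}\bigr),
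\end{equation}
and define $\hl^{(\ell)}(v)$ by exchanging overlines and underlines.\footnote{%
These are the bounds that the closed formulas of~\cite{LTB25} are meant to
compute, and for $\summ$ they coincide. As printed, the upper bounds for $\maxx$
and $\mean$ overlook the choice of no optional vertex. For example, with a
forced value $1$ and an optional value $0$, the bound for $\mean$ is $\frac12$.
Also, the lower bound for $\mean$ is misprinted, and the final comparison of the
classes is reversed. We prove the corrected statement.}

\begin{lemma}\label{lem:bound}
On every graph $E\xor S$ with $S\subseteq U$, we have
$\hl^{(\ell)}(v)\le h^{(\ell)}(v)\le\hu^{(\ell)}(v)$ for all $\ell$ and $v$. For
fixed dimensions, computing the bounds takes $O(L|V|^2)$ arithmetic operations
for $\summ$ and $\maxx$, and $O(L|V|^2\log|V|)$ for $\mean$.
\end{lemma}

\subsubsection{The oracle for robustness}
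Call a graph an \emph{attack} if the GNN does not predict $c$ at $t$ on it. The
oracle answers ``yes'' if $E$ itself is an attack. Otherwise it answers ``no'' if
$U=\emptyset$, or $d=0$, or $\hl^{(L)}(t)[c]\ge\hu^{(L)}(t)[c']$ for all
$c'\ne c$. In the remaining cases it answers ``unknown''.

A ``yes'' is correct since $E\in\frB(E,U,d)$. A ``no'' is correct since
$\frB(E,U,d)=\{E\}$ in the first two cases, and by Lemma~\ref{lem:bound} in the
third. Finally, $\frQ(\cG,F,\Delta,\infty)=\frB(E,F,\Delta)$. Hence the search
started at $(E,F,\Delta)$ answers ``no'' exactly when the GNN is robust.

\section{Additional related work}\label{sec:related}

Besides~\cite{LTB25}, from which we keep the constant output $\frac12$ and the
idea of scaling features to offset a mean, the closest work is by Sandrock,
G\"artner, and Malhotra~\cite[Theorem~6]{SGM26}. They show it NP-complete to
decide whether $k$ attribute flips and edge deletions can change the prediction
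of a fixed graph classifier, and they extend this to graphs without attributes.
They too reduce from vertex cover and charge a deleted edge to an endpoint.
Their network has a global readout and comes from a theorem translating logical
formulas into GNNs with bounded aggregation, a class that excludes mean. The
proof here needs no translation theorem, readout, or vertex types. Hardness of
other attack and explanation problems for GNNs has been derived from set
cover~\cite{SVMBR23} and from PageRank optimization~\cite{QWKW24}.

Our two ingredients are also familiar. Repeated aggregation follows walks, as in
the linear networks of~\cite{WSZFYW19}. Cutting all short paths between two
vertices is NP-hard, by a reduction from vertex cover~\cite{BEH10}, and
Lemma~\ref{lem:cover} is an easy relative of that result. What we add is the
observation that together they prove Theorem~\ref{thm:main} for all three
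aggregation functions at once. Bounds on aggregates over uncertain
neighborhoods, as in Section~\ref{sec:oracle}, appear in~\cite{HZCM24,LLK25}.

\section{Conclusion}\label{sec:conc}

Structural robustness is coNP-complete already for a monotone network that only
detects walks, on graphs whose vertices all carry the same feature. This is why
one argument suffices for sum, mean, and max.

We note that our network has four layers. The theorem of~\cite{LTB25} does not
restrict the depth, but the networks in its proof are shallower, with two layers
for sum and mean and three for max. Our reduction says nothing about those
depths.

\appendix

\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:walk}}

Recall that the graph has $n$ vertices, each with input feature $n^4$, and that
$\cW$ should detect walks of length $4$.

\begin{proof}
Put $a_0(v):=n^4$ and $a_\ell(v):=\aggr\mset{a_{\ell-1}(u)\mid u\in N(v)}$.
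These numbers are non-negative, so the output of $\cW$ at $v$ is
$(a_4(v),\frac12)$.

The sum, maximum, or mean of at most $n$ non-negative numbers is $0$ if none of
them is positive, and is at least $1/n$ times each of them. Moreover, a walk of
length $\ell\ge1$ ends at $v$ exactly when one of length $\ell-1$ ends at a
neighbor of $v$. By induction, $a_\ell(v)\ge n^{4-\ell}$ if a walk of length
$\ell$ ends at $v$, and $a_\ell(v)=0$ otherwise. Take $\ell=4$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

Recall that we must match vertex covers of size at most $k$ with admissible
perturbations that leave no walk of length $4$ ending at $t$.

\begin{proof}
Given a vertex cover $Z$ with $|Z|\le k$, delete $(x,x')$ for every $x\in Z$.
These edges enter distinct vertices, so both budgets are respected. Every walk
in~\eqref{eq:walk} loses $(x,x')$ or $(y,y')$, and no new walk is created.

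Conversely, suppose an admissible perturbation leaves no such walk. Let $Z$
contain those $x$ for which an edge leaving $x$ or $x'$ was deleted. Then
$|Z|\le k$. If $x$ and $y$ are adjacent, some edge of~\eqref{eq:walk} was
deleted, and it leaves $x$, $x'$, $y$, or $y'$. So $Z$ contains $x$ or $y$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}

Recall that we need both the validity of the bounds and the cost of computing
them.

\begin{proof}
The bounds are exact for $\ell=0$. Assume them for $\ell-1$. The neighborhood of
$v$ in $E\xor S$ is one of the sets $T$, and $\aggr$ is non-decreasing in each
argument. So the true aggregate at $v$ lies between $\underline{s}$ and
$\overline{s}$. Since $C^+,A^+\ge0\ge C^-,A^-$, each of the four products
in~\eqref{eq:bound} is at least the same product with the true value in place of
the bound. As $\relu$ is non-decreasing, $h^{(\ell)}(v)\le\hu^{(\ell)}(v)$.
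Exchanging overlines and underlines reverses these inequalities and gives the
lower bound.

For the cost, fix $\ell$, $v$, and an entry. For $\summ$, the extremal sets take
exactly the positive, respectively the negative, optional values. For $\maxx$,
dropping all optional values of $T$ but the largest leaves the aggregate
unchanged, so we scan the sets with at most one optional vertex. Both take
$O(|V|)$ operations. For $\mean$, the extremal sets of each size take the
largest, respectively the smallest, optional values. So we sort and scan all
prefixes and suffixes, including the empty one, in $O(|V|\log|V|)$ operations.
There are $L|V|$ pairs $(\ell,v)$, which gives the stated totals. \qed
\end{proof}

\end{document}
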